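# Spurious limits of two-layer neural networks for Schrödinger eigenvalue problems: the Wasserstein exponent 2 is sharp

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dus and Ehrlacher minimize the Schrödinger energy over infinite-width two-layer networks by an $L^2$-constrained Wasserstein gradient flow. Under a support hypothesis on the initial measure, they prove that any $W_2$-limit of the flow represents an eigenfunction. We show that the exponent $2$ cannot be lowered. On the unit square, for their activation function with any sufficiently large parameter $\tau$, we construct a bounded potential and a compactly supported initial measure satisfying their hypothesis. The flow converges in $W_p$ for every $1\le p<2$ and the represented function converges in $C^\infty$, but the limit is not an eigenfunction. The failure is caused by the nonlocal Lagrange multiplier, and it cannot occur when the multiplier converges.

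## 1. Introduction

Ground states of Schrödinger operators with Barron potentials can be approximated efficiently by two-layer neural networks [8]. Whether training finds them is a separate question. Following the work of Chizat and Bach [2] and their own work on the Poisson equation [4], Dus and Ehrlacher [5] introduced a Wasserstein gradient flow for this problem, in which a Lagrange multiplier enforces the normalization. They proved that if the initial measure is sufficiently spread out and the flow converges in $W_2$, then the limit represents an eigenfunction.

Convergence in $W_2$ is also the assumption in [2] and in its recent extension by Petit, Poon and Peyré [9]. Without a constraint, it can be more than one needs. Wojtowytsch [10] showed for ReLU networks, under a Sard-type condition, that convergence of the velocity potential suffices, and this potential depends only on the represented function. One might therefore expect the theorem of [5] to hold whenever the represented function converges, or at least under convergence in $W_p$ with $p$ close to $2$.

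Our main contribution is a counterexample to both statements, in dimension two and for large $\tau$. To our knowledge, no trajectory satisfying the support hypothesis was known whose represented function converges to a non-solution. We also observe that the conclusion of [5] does hold if the function and the multiplier both converge.

The mechanism is as follows. Near a non-eigenfunction, some neurons are trapped in a region where their output weights grow linearly. This is the contradiction used in [2, 5, 9]. However, a neuron of mass $m$ and output weight $a$ enters the function through $ma$, and the multiplier through $ma^2$. If $a\sim T$ and $m\sim T^{-2}$, the neuron is negligible in $W_p$ for $p<2$, yet it can change the multiplier by a fixed amount for a short time. We use infinitely many such pulses to remove the trapped neurons, one after another. The example is a limit of finite systems obtained by ever smaller perturbations, in the spirit of Anosov and Katok [1].

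Section 2 recalls the setting and Section 3 states the results. Section 4 constructs the limit functions, Section 5 studies finite systems of neurons, and Section 6 proves the main theorem.

**Notation.** The letters $C$ and $\gamma$ denote positive constants that may change from line to line and may depend on $\tau$. We write $f\asymp g$ if $\gamma g\le f\le Cg$.

## 2. Preliminaries and notation

### 2.1 Problem setting

Let $\Omega=[0,1]^d$ with $d\ge2$, and let $W\in L^\infty(\Omega)$. The Neumann operator $-\Delta+W$ has eigenvalues $\lambda_1<\lambda_2\le\cdots$ and bilinear form
$$\mathfrak a(u,v)=\int_\Omega\nabla u\cdot\nabla v+Wuv .$$
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$.

### 2.2 Activation function

Let $\beta$ be the probability density on $(-1,1)$ proportional to $\exp(-\frac12\tan^2(\pi t/2))$, and set $\beta_j(t)=j\tau\beta(j\tau t)$ for $j=1,2$. The regularized hat activation of [5] is the even, compactly supported function $\sigma$ with
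$$\sigma''=\beta_1(\cdot+1)-2\beta_2+\beta_1(\cdot-1).$$
For $\tau\ge2$ and $|t|\le1-1/\tau$,
$$\sigma(t-1)-\sigma(t+1)=t,\qquad \sum_{k=-1}^1\sigma(t+k)=1+\big((\beta_1-\beta_2)*|\cdot|\big)(t).\tag{1}$$

### 2.3 The constrained flow

For $\omega=(w,b)\in S^{d-1}\times\mathbb R$, let $\varphi_\omega(x)=\sigma(w\cdot x+b)$. A measure $\mu_t$ on the parameters $(a,\omega)$ represents $u_t=\int a\varphi_\omega\,d\mu_t$. The flow of [5] transports $\mu_t$ along the characteristics
$$\dot a=-\psi_t(\omega),\qquad \dot\omega=-a\nabla\psi_t(\omega),\qquad \psi_t=q-s_tc,\tag{2}$$
where $q(\omega)=\mathfrak a(u_t,\varphi_\omega)$ and $c(\omega)=\langle u_t,\varphi_\omega\rangle$. The multiplier is
$$s_t=\frac{\int(qc+a^2\nabla q\cdot\nabla c)\,d\mu_t}{\int(c^2+a^2|\nabla c|^2)\,d\mu_t}.\tag{3}$$

We use the following facts from [5]. If $\mu_0$ has compact support and $\|u_0\|=1$, there is a unique global solution with locally bounded support, and $\|u_t\|=1$. Its support on $[0,T]$ is bounded in terms of $T$, $\|W\|_\infty$ and the initial support. The denominator in (3) is at least $1/\int a^2d\mu_t$. Finally, $R=\mathfrak a(u_t,u_t)$ satisfies
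$$\dot R=-2\mathcal D,\qquad \mathcal D=\int(\psi_t^2+a^2|\nabla\psi_t|^2)\,d\mu_t .$$

### 2.4 Two classical results

*Helgason's range theorem* [6, Ch. I]. Let $g\in C_c^\infty(S^1\times(-r,r))$ satisfy $g(-w,-t)=g(w,t)$. Suppose that for each $k\geq0$, $\int g(w,t)t^kdt$ is the restriction of a homogeneous polynomial of degree $k$. Then $g$ is the Radon transform of a smooth function supported in the disc of radius $r$.

*Titchmarsh's theorem* [7, Thm. 4.3.3]. For compactly supported distributions, the convex hull of the support of a convolution is the sum of the convex hulls of the supports.

## 3. Main theoretical results

Set $B=S^{d-1}\times[-\sqrt d-2,\sqrt d+2]$.

**Hypothesis 1.** The probability measure $\mu_0$ has compact support, $\|u_0\|=1$, and $\{0\}\times B\subset\operatorname{Supp}\mu_0$.

**Theorem 1** ([5]). *Under Hypothesis 1, if $\mu_t\to\mu_\infty$ in $W_2$, then $\mu_\infty$ represents an eigenfunction.*

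Our main result shows that this is optimal in the scale of Wasserstein distances.

**Theorem 2.** *Let $d=2$. For every sufficiently large $\tau$, there exist $W\in L^\infty(\Omega)$ and $\mu_0$ satisfying Hypothesis 1 such that:*

1. *$\mu_0$-almost every characteristic converges, and $\mu_t\to\mu_\infty$ in $W_p$ for every $1\le p<2$;*
2. *$u_t$ converges in $C^\infty(\Omega)$ to the function $u_\infty$ represented by $\mu_\infty$;*
3. *$u_\infty$ is not an eigenfunction, and $\lambda_1<\mathfrak a(u_\infty,u_\infty)<\lambda_2$.*

The multiplier cannot converge in such an example.

**Proposition 1.** *Let $d\ge2$ and assume Hypothesis 1. If $u_t\to u_\infty$ in $L^2$ and $s_t$ has a finite limit, then $u_\infty$ is an eigenfunction.*

The proof is a variant of the argument of [2, 5]. It rests on their trapping regions, which we also need later.

**Lemma 1** (Trapping). *Let $\pm\delta\ne0$ be regular values of a smooth compactly supported function $\rho$, with $\delta>0$. Suppose that $\|\psi_t-\rho\|_{C^1}$ is small enough. Then $\frac d{dt}\rho(\omega)$ has the sign of $-a$ near $\{|\rho|=\delta\}$. The sets $\{a\ge0,\rho\le-\delta\}$ and $\{a\le0,\rho\ge\delta\}$ are forward invariant, and $|a|$ grows in them at rate at least $\delta/2$.*

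*Proof.* We have $\nabla\rho\cdot\nabla\psi_t>0$ near $\{|\rho|=\delta\}$, and $|\psi_t-\rho|\le\delta/2$. The claims follow from (2). ∎

*Proof of Proposition 1.* Since $u_t$ is bounded in $H^1$, $\psi_t$ converges in $C^1$ to a smooth function $\rho$. Suppose $\rho\not\equiv0$, say $\min\rho<-\delta$ with $\pm\delta$ regular. At late times, Lemma 1 in reversed time shows that $\{a\le0,\rho\le-\delta\}$ is backward invariant, with $|a|$ growing linearly backwards. So this set misses $\operatorname{Supp}\mu_t$ for large $t$.

By [5, Section 5], the projection of $\operatorname{Supp}\mu_t$ contains $B$. Hence a positive mass is trapped in $\{a\ge0,\rho\le-\delta\}$, which contradicts $\int_0^\infty\mathcal D<\infty$. Thus $\rho\equiv0$, and the features span a dense subspace of $H^1$. ∎

## 4. Construction of the limit functions

### 4.1 Notation

From now on $d=2$. Put $X=x-(\frac12,\frac12)$ and $e=(1,1)/\sqrt2$, and let $\vartheta$ be the angle from $e$ to $w$. Define
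$$z=b+\tfrac12(w_1+w_2),\qquad y=1+\tfrac1\tau+\tfrac12|w|_1-|z|,$$
so that $\varphi_\omega=\sigma(w\cdot X+z)$. Gradients and Laplacians in $\omega$ refer to the metric $d\vartheta^2+db^2$.

The feature $\varphi_\omega$ is nonzero exactly in the *active region* $\{y>0\}$. Characteristics outside this region do not move. Since $\varphi_{-\omega}=\varphi_\omega$, we identify $\omega$ with $-\omega$.

*Symmetric* means invariant under the exchange of $x_1$ and $x_2$, which sends $\vartheta$ to $-\vartheta$. All our potentials and measures are symmetric, so the line $\Lambda=\{\vartheta=0\}$ is invariant. We parametrize it by $z$ and write $\varphi_z$ for its features. Primes on functions restricted to $\Lambda$ denote $z$-derivatives.

For a measure $\ell=g\,dS+f\,dx$ with $g\in L^\infty(\partial\Omega)$ and $f\in L^\infty(\Omega)$, write $[\ell](\omega)=\int\varphi_\omega\,d\ell$. By Green's formula, $\psi_t$ has this form with $g=\partial_nu_t$.

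### 4.2 The boundary of the active region

Let $\phi_k(\omega)=\int_{\partial\Omega}|\sigma^{(k)}(w\cdot x+b)|\,dS$. At distance $t\to0$ inside the left end of its support, $\sigma$, its primitive and its derivatives all have the form $\exp(-(C_\tau+o(1))/t^2)$, and $\sigma^{(k)}=o(\sigma^{(k+1)})$. Hence, as $y\to0$,
$$\phi_k=o(\phi_{k+1}),\qquad \|\varphi_\omega\|_{C^3}\le C_\nu\phi_0^{1-\nu}\quad\text{for every }\nu>0.\tag{4}$$

**Lemma 2.** *Let $\psi_t=[g_t\,dS+f_t\,dx]$ with $-C\le g_t\le-\gamma$ and $|f_t|\le C$. There is $y_0>0$ such that, in the* tail *$\{0<y\le y_0\}$,*
$$-\psi_t\asymp\phi_0,\qquad \operatorname{sgn}(z)\,\partial_b\psi_t\asymp|\nabla\psi_t|\asymp\phi_1,\qquad\nabla^2\psi_t\le C\phi_1,\qquad \dot y/a\asymp\phi_1 .$$
*While $a<0$ there, $|\dot\omega|+|\frac d{dt}a^2|\le C|\dot y|$. If $a<0$ and $a^2\ge2Cy$ at some time $t_0$, then the characteristic converges, with $\lim a<0$ and $y\to0$. Moreover, $\phi_1\le C/(|a(t_0)|(t-t_0))$ and $\phi_1=o(1/t)$.*

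*Proof.* Assume $z<0$, and put $x^\perp=w^\perp\cdot x$. Let $G\ge0$ and $0\le k\le2$. In the tail, $\sigma^{(k)}(w\cdot x+b)$ is nonnegative and nondecreasing in the direction $w$. Integrating along this direction gives
$$\int_\Omega\sigma^{(k)}G(x^\perp)\,dx\le y\int_{\partial\Omega}\sigma^{(k)}G(x^\perp)\,dS .$$
So the negative boundary part of the measure dominates on such integrands. This gives the estimates on $\psi_t$ and $\nabla\psi_t$. The Hessian is a term of this type with $k=2$, plus $O(\phi_1)$.

The variable $x^\perp$ ranges over an interval of length at most $\sqrt2$ containing $0$. Therefore $1+v^\perp x^\perp\in[\frac12,3]$ for $v,x\in\Omega$, and
$$\frac1a\frac d{dt}(w\cdot v+b)=-\int\sigma'(w\cdot x+b)(1+v^\perp x^\perp)\,d\ell_t\asymp\phi_1 ,$$
where $\ell_t=g_t\,dS+f_t\,dx$. This yields $\dot y/a\asymp\phi_1$ and $\dot\phi_1/a\asymp\phi_1\phi_2$. The remaining claims follow by integration, using (4). ∎

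### 4.3 A first spurious equilibrium

The six *base sites* are the points with $w\in\{e_1,e_2\}$ and $z\in\{-\frac34,\frac14,\frac54\}$. The *band* is $\{|z|\le z_0\}$, for a small $z_0$ fixed below. We take $\tau$ large compared with $1/z_0$.

**Definition 1.** A *state* is a symmetric pair $(W,u)$ with $\|u\|=1$ and $u=\sum_i\alpha_i\varphi_{\omega_i}$, where $\alpha_i>0$. The *sites* $\omega_i$ are the base sites and finitely many points of $I_0=\Lambda\cap\{|z|\le\frac1{4\tau}\}$. The function $\rho(\omega)=\mathfrak a(u,\varphi_\omega)$ must satisfy the following.

- Each site is a zero and a nondegenerate local minimum of $\rho$.
- In the band, $\rho\ge0$, and its zero set consists of sites and a segment $I\subset I_0$.
- The interior of $I$ contains the maximum point $z_*$ of $c=\langle u,\varphi_z\rangle$ on $\Lambda$.
- All other zeros of $\rho$ in the active region are regular.

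In particular, $\mathfrak a(u,u)=0$.

The features of the sites are linearly independent, even together with $\varphi_z$ and $\partial_z\varphi_z$ for a given $z\in I$. Indeed, the Hessian of a vanishing combination splits into the directions $e_1,e_2,e$. Translates of $\beta_2$ and of its derivative are independent, and $\beta_1$ is not a multiple of $\beta_2$. By (1), only a combination of $X_1+\frac14$ and $X_2+\frac14$ remains, and it must be trivial.

**Lemma 3** (Correction). *(a) Arbitrary symmetric $2$-jets at finitely many points of the circles $z=\frac14$ and $z=\frac54$ are attained by some $[f]$ that vanishes for $|z|\le\frac15$, with $f$ orthogonal to affine functions.*

*(b) For each symmetric $\ell$ there is $f$ such that $\ell+f$ annihilates affine functions, $[\ell+f]$ vanishes on $\Lambda\cap\{|z|\le\frac1{10}\}$, and each base site is a zero and a nondegenerate minimum of $[\ell+f]$.*

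*In both cases, $f$ is bounded, symmetric and supported in $\{|X|\le\frac25\}$.*

*Proof.* (a) Take a symmetric polynomial $\Pi$, an integer $N\ge\deg\Pi+2$, and a smooth $Y$ supported within $2/\tau$ of $\frac14$. Helgason's theorem provides $f$, orthogonal to affine functions, with
$$[f]=\Pi(w)(\sigma^{(N)}*Y)(z)+\Pi(-w)(\sigma^{(N)}*Y)(-z).$$
Only the first term contributes near the two circles. The derivatives of $\beta_1$ and $\beta_2$ are linearly independent, as one sees at the ends of their supports. So the jets of $\sigma^{(N)}*Y$ at $\frac14$ and $\frac54$ are arbitrary. Finite sums of such functions give (a).

(b) The image of $\ell$ under $e\cdot X$ has a bounded density. Add a function so that this image vanishes on $[-\frac15,\frac15]$ and has zero mass and first moment on each side. The resulting measure annihilates affine functions, and also $\varphi_z$ for $|z|\le\frac1{10}$. By (1), its transform near $z=-\frac34$ is a translate of its transform near $z=\frac54$. Now apply (a). ∎

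**Proposition 2.** *For small $z_0$ and all large $\tau$, there are a state, numbers $0<s_1<s_2$, and a ball $\mathcal U$ of symmetric pairs in $L^\infty\times C^2$ centred at this state, with the following properties. They hold uniformly for $(W,u)\in\mathcal U$, with $\psi=q-sc$.*

- **(P1)** *$u\ge\gamma$, $\partial_nu\le-\gamma$, and $\mathfrak a(v,v)\ge\gamma\|v\|_{H^1}^2$ for $v\perp u$.*
- **(P2)** *If $|s|\le s_2$, then $\nabla\psi\cdot\nabla|z|>0$ on $\{|z|=z_0\}$.*
- **(P3)** *If $s_1\le s\le s_2$, then $\operatorname{sgn}(z)\,\partial_b\psi\ge\gamma(\delta)$ on $\{|z|\ge z_0,\ y\ge\delta\}$ for each $\delta>0$.*
- **(P4)** *In the band, $\Delta q\ge\gamma$, $q(\vartheta,z)\ge q(0,z)+\gamma\vartheta^2$ for $|\vartheta|\le\frac\pi2$, and $c''\le-\gamma$ on $\Lambda$.*

By (P2), a characteristic can leave the band only when $a\le0$, and enter it only when $a\ge0$.

*Proof.* **Step 1: a ground state close to a constant.** Let
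$$u^0=\tfrac12\sum_{j=1}^2\sum_{k=-1}^1\sigma(X_j+\tfrac14+k),\qquad c^0=[u^0].$$
By (1), $\partial_nu^0=0$, and $u^0-1$ is $O(1/\tau)$ uniformly and $O(\tau^{-2})$ in $L^1$. On $\Lambda$ we have $(c^0)'(0)=O(\tau^{-2})$ and $(c^0)''\le-1$ in the band. So $c^0|_\Lambda$ has a critical point in the interior of $I_0$.

As $\tau\to\infty$, $c^0$ tends in $C^1$ to $c^1=\int_\Omega(1-|w\cdot X+z|)_+dx$. The law of $w\cdot X$ is symmetric and unimodal, with variance $\frac1{12}$. In the coordinates $(\vartheta,z)$ it follows that
$$\partial_zc^1<0\ \text{ for }0<z<\tfrac32,\qquad\partial_zc^1|_{z=0}=0,\qquad \partial_zc^1|_{z=1}=-\tfrac12,\qquad|\partial_\vartheta c^1|\le12^{-1/2}.$$
Also $\partial_zc^0<0$ for $z\ge1$ and $y>0$, by monotonicity of $\sigma$.

**Step 2: a wall around the band.** Choose a smooth even $Y\geq0$, positive exactly for $\frac3{4\tau}<|t|<\frac15$, such that:

- $Y''\ge Y'\ge0$ on $[0,z_0+\frac1\tau]$, and $Y'(z_0-\frac1\tau)\ge\frac12$;
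- $0\le Y'\le1$ on $[0,2z_0]$;
- $Y'=0$ on $[2z_0,\frac1{10}]$, and $-40z_0\le Y'\le0$ beyond.

Put $\rho_3(z)=-\frac12\sigma''*Y$. In the band, $\rho_3\ge0$ vanishes exactly for $|z|\le\frac1{4\tau}$, and $\Delta\rho_3\ge\rho_3''-|\rho_3'|\ge0$. For $z>0$, we have $\rho_3'\ge0$ outside $[\frac1{20},\frac54]$. On that interval $\rho_3'\ge-40z_0$, except within $3z_0$ of $z=1$, where $\rho_3'\ge-\frac12$. Thus, for small $z_0$ and large $\tau$,
$$\partial_z(\rho_3-\tfrac32c^0)>0\qquad(z\ge z_0,\ y>0).\tag{5}$$
At $z=z_0$ and for $|s|\le2$, the inequality $|\nabla z\cdot\nabla\vartheta|\le\frac12|\nabla z|^2$ gives
$$\nabla z\cdot\nabla(\rho_3-sc^0)\ge|\nabla z|^2\big(\tfrac12-2|\partial_zc^0|-|\partial_\vartheta c^0|\big)>0.\tag{6}$$

**Step 3: the function $\rho$.** Let $\rho_1=[f-dS]$ be given by Lemma 3(b). Let $\rho_2=\sin^2\vartheta\,(\sigma''*Y_2)(z)$, where $Y_2$ is even, supported in $[-\frac15,\frac15]$, and chosen so that $\sigma''*Y_2=1+2z^2$ in the band. Then $\Delta\rho_2\ge2$ at $z=0$, so $\Delta\rho_2\ge1$ in the band if $z_0$ is small. By Helgason's theorem, $\rho_2$ and $\rho_3$ have the form $[f]$. Both vanish near the base sites.

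Set $\varrho=\rho_1+\Gamma_1\rho_2+\Gamma_2\rho_3$. For large $\Gamma_1$, it satisfies the inequalities on $q$ in (P4), for every $\Gamma_2>0$. For large $\Gamma_2$, (5) and (6) hold with $\varrho/\Gamma_2$ in place of $\rho_3$. Near $y=0$ this uses Lemma 2 for $\rho_1$.

**Step 4: making the other zeros regular.** Call a symmetric $[f]$ admissible if it vanishes on $\Lambda\cap\{|z|\le\frac3{8\tau}\}$ and has zero $1$-jets at the base sites. At each active point with $|z|\ge z_0$ that is not a base site, some admissible function is nonzero:

- For $|z|\ge\frac32$, apply Lemma 3(b) to $\ell=dx$.
- For $|z|\in\{\frac14,\frac34,\frac54\}$, use Lemma 3(a).
- Otherwise, use $\sigma''*Y$ with $Y$ even and supported in $\{\frac7{8\tau}<|t|<\frac12\}$. This works because $\sigma''(z-t)+\sigma''(z+t)$, on $(\frac7{8\tau},\frac12)$, is not in the span of $\beta_j(t-\frac14)$ and $\beta_j'(t-\frac14)$, $j=1,2$. To see this, compare supports and points of non-analyticity.

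Outside the band, the tail and small discs around the base sites, finitely many admissible functions therefore have no common zero. By parametric transversality, we can add a small combination of them so that all zeros of $\varrho$ there are regular. The previous properties persist. Write $\varrho=[f-dS]$.

**Step 5: the potential.** Put
$$u=u^0+\epsilon_0\sum_j\sigma(X_j+\tfrac14),\qquad W=\frac{\Delta u+\epsilon_0f}{u}.$$
Then $\partial_nu=-\epsilon_0$ and $\mathfrak a(u,\varphi_\omega)=\epsilon_0\varrho$. As $\epsilon_0\to0$, $W$ tends to $\Delta u^0/u^0$. For this potential, $u^0$ is the ground state and has eigenvalue $0$, so the spectral gap gives the coercivity in (P1). Fix a small $\epsilon_0$, normalize $u$, and take $s_1=\frac32\Gamma_2\epsilon_0$ and $s_2=2\Gamma_2\epsilon_0$. The properties extend to a small ball by continuity and Lemma 2. ∎

From now on, all states lie in $\mathcal U$. Consider a state $(W,u)$ and a flow with $(W,u_t)\in\mathcal U$. Since $u_t-u\perp u_t+u$, (P1) gives
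$$R=2\int a\rho\,d\mu_t+\mathfrak a(u_t-u,u_t-u)\ \ge\ 2\int a\rho\,d\mu_t+\gamma\|u_t-u\|^2_{H^1}.\tag{7}$$

### 4.4 Adding a site

Fix a state and a point $\hat z\neq z_*$ in the interior of $I$. Let $\hat I\subset I$ be a segment around $z_*$ that does not contain $\hat z$. Put $J=\Lambda\cap\{|z|\le1/\tau\}$. Fix a smooth $K_1\ge0$ whose zero set is $\hat I+[-\frac1{2\tau},\frac1{2\tau}]$.

**Lemma 4.** *Let $\chi_0\ge0$ be smooth on $J$ and equal to $\beta_2*K_1$ near $\hat I$. Suppose its other zeros are $\hat z$ and the sites in $J$, all nondegenerate. Then there is a bounded symmetric $f$ such that*
$$\chi(\omega)=\mathfrak a(\varphi_{\hat z},\varphi_\omega)+[f](\omega)$$
*has zero $1$-jets at all sites, is nonnegative on $J$ with the same zeros as $\chi_0$, and is arbitrarily close to $\chi_0$ in $C^2(J)$.*

*Proof.* By Lemma 3(b), we can first make $\chi$ vanish on $J$. Next add a product of a second derivative in $e\cdot X$ and an even bump in $e^\perp\cdot X$, and restore the jets at the base sites by Lemma 3(a). In this way $\chi|_J=\beta_2*K$ for any $K\in C_c^\infty(-\frac15,\frac15)$.

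Choose a segment $I''$, with $\hat I$ in its interior, near which $\chi_0-\beta_2*K_1$ vanishes. Consider the functions $\beta_2*K$ with $K$ supported off $I''+[-\frac1{2\tau},\frac1{2\tau}]$. They vanish on $I''$. By Titchmarsh's theorem, a distribution on $J$ that annihilates all of them is supported in $I''$. By the Hahn–Banach theorem, they therefore approximate $\chi_0-\beta_2*K_1$ in $C^2(J)$. The finitely many $1$-jets at the isolated zeros can be matched exactly. ∎

For small $\epsilon>0$, define
$$\hat W=W+\frac{\epsilon f}{u+\epsilon\varphi_{\hat z}},\qquad \hat u=\frac{u+\epsilon\varphi_{\hat z}}{\|u+\epsilon\varphi_{\hat z}\|}.$$
The corresponding function is $\hat\rho=(\rho+\epsilon\chi)/\|u+\epsilon\varphi_{\hat z}\|$. By (P4), $(\hat W,\hat u)$ is a state with the additional site $\hat z$ and the segment $\hat I$.

We also need the equilibrium for $\hat W$ when the new site is empty. For $\xi=(\xi_i,\zeta_i)_i$ with $\xi_i\in\mathbb R$ and $\zeta_i\in\mathbb R^2$, put
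$$D\xi=\sum_i\big(\xi_i\varphi_{\omega_i}+\alpha_i\zeta_i\cdot\nabla_\omega\varphi_{\omega_i}\big),$$
$$\|v\|_*^2=\min_\xi\Big(\mathfrak a(v-D\xi,v-D\xi)+\sum_i\alpha_i\nabla^2\rho(\omega_i)[\zeta_i,\zeta_i]\Big).\tag{8}$$
Here $v$ is a combination of the $\varphi_z$ and $\partial_z\varphi_z$ with $z\in I$. The functional $\mathfrak a(u,\cdot)$ vanishes on $v-D\xi$, so (P1) shows that $\|\cdot\|_*^2$ is a nonnegative quadratic form. By linear independence, it is definite on the span of $\varphi_z$ and $\partial_z\varphi_z$ for each $z\in I$.

Set $k(z,z')=\langle\varphi_z,\varphi_{z'}\rangle_*$. We call the state *tilted* if $\frac d{dz}k(z,z)\ne0$ at $z_*$.

**Lemma 5.** *(a) Among normalized networks with one feature near each old site and coefficients near $\alpha_i$, the form $\hat{\mathfrak a}$ of $\hat W$ has a nondegenerate minimizer $u^\circ$. The minimum is $\lambda^\circ=\epsilon^2k(\hat z,\hat z)+O(\epsilon^3)$. The function $\rho^\circ=\hat{\mathfrak a}(u^\circ,\varphi_\omega)-\lambda^\circ\langle u^\circ,\varphi_\omega\rangle$ has nondegenerate zero minima at the displaced sites, and*
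$$\rho^\circ=\epsilon F+O(\epsilon^2)\ \text{ in }C^2(I),\qquad F=\chi-k(\cdot,\hat z).$$

*(b) If $\hat z$ is close to $z_*$, then $\chi''(\hat z)$ is large, and then $\epsilon$ is small, the new state is tilted.*

*Proof.* (a) Displace the coefficients and sites by $\epsilon\xi$. By the identity in (7), centred at $u+\epsilon\varphi_{\hat z}$, the energy is $\epsilon^2$ times the expression in (8) for $v=\varphi_{\hat z}$, up to $O(\epsilon^3)$. This expression is strictly convex on $\{D\xi\perp u\}$. The implicit function theorem gives $u^\circ=u+\epsilon D\hat\xi+O(\epsilon^2)$, where $\hat\xi$ is the minimizer. Hence
$$\rho^\circ=\rho+\epsilon\big(\chi-\mathfrak a(\varphi_{\hat z}-D\hat\xi,\varphi_\omega)\big)+O(\epsilon^2),$$
and on $I$ the last bilinear term is $k(\cdot,\hat z)$. Stationarity says that $\rho^\circ$ has zero $1$-jets at the displaced sites.

(b) In (8) for the new state, a term $t\,\partial_z\varphi_{\hat z}$ costs $\chi''(\hat z)t^2$ as $\epsilon\to0$, and the cost of the transverse derivative tends to infinity. So, as $\epsilon\to0$ and then $\chi''(\hat z)\to\infty$, the new $k(z,z)$ and its derivative converge to those of
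$$k(z,z)-\frac{k(z,\hat z)^2}{k(\hat z,\hat z)}.$$
Near $(z_*,z_*)$, this is $(z-\hat z)^2$ times a smooth positive function. Its derivative at $z_*$ is therefore nonzero. The point $z_*$ itself moves by only $O(\epsilon)$. ∎

## 5. Finite systems of particles

We call the atoms of a finitely supported measure *particles*. Their total mass will be less than one, and the remaining mass lies outside the active region. A *test particle* is a characteristic of the resulting flow in the active region.

**Definition 2.** Given a state, a characteristic is *captured* if it converges either to a site with $\lim a>0$, or through the tail to $\{y=0\}$ with $\lim a<0$. A *stage* is a state together with a finite symmetric system in which all particles are captured and $u_t\to u$.

In a stage, $s_t\to0$ and $\psi_t\to\rho$ in $C^\infty$. We speak of *site particles* and *tail particles*, according to their limits.

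Two observations will be used repeatedly. First, suppose two particles have $m a^2\ge\gamma$ and lie in a convex set on which $\psi_t$ is uniformly strongly convex. Then
$$|\dot a_j-\dot a_k|\le C\big(|\nabla\psi_t(\omega_j)|^2+|\nabla\psi_t(\omega_k)|^2\big)\le C\mathcal D.\tag{9}$$

Second, let $Z$ be the vector of site particles and $u_Z$ the function they represent. Give $Z$ the mass-weighted metric. Let $\mathcal Z$ be the affine set where all these particles sit on their sites with total coefficients $\alpha_i$. By (7) and linear independence, near the limit configuration,
$$\mathfrak a(u_Z,u_Z)\asymp\operatorname{dist}(Z,\mathcal Z)^2\quad\text{on }\mathcal X=\{\|u_Z\|=1\}.\tag{10}$$

### 5.1 Stability and convergence

**Lemma 6** (Persistence). *Given a stage and $\eta>0$, there is $\eta'>0$ with the following property. Change $W$ and the initial positions by at most $\eta'$, and add particles of total mass at most $\eta'$ with initial $|a|\le1$, keeping symmetry and normalization. As long as $\sum_{\rm new}m|a|\le\eta'$, each old particle stays within $\eta$ of its original trajectory, and $R\ge-\eta$.*

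*Proof.* We may assume $\eta$ is small. Let $o(1)$ refer to $\eta'\to0$ followed by $t_0\to\infty$. On $[0,t_0]$, use continuous dependence.

After $t_0$, argue as long as the old particles are within $\eta$ of their limits. They then satisfy $a\rho\ge0$. Since $R\le R(t_0)=o(1)$ and (7) holds up to $O(\eta')$, the quantities $|R|$, $\int_{t_0}\mathcal D$ and $\|u_t-u\|_{H^1}$ are $o(1)$. So is the distance of each site particle to its site.

Fix $s_0\le s_2$ such that $\psi_t$ is strongly convex near the sites when $|s_t|\le s_0$. When $|s_t|>s_0$, a single site particle gives $\mathcal D\ge\gamma s_t^2$. So the old particles move by $o(1)$ in total at those times. At the other times, Lemma 2 and (9) apply.

Hence the tail particles move by $o(1)$, and so do the differences $a_j-a_k$ at each site. By linear independence, the total coefficient at site $i$ is $\alpha_i+o(1)$. Every old particle thus stays within $o(1)$ of its limit, which closes the argument. ∎

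**Lemma 7** (Convergence). *Fix a state, and compact convex sets $V_i\ni\omega_i$ on which $\rho>0$ except at $\omega_i$. Suppose that for $t\ge t'$ a finite symmetric system satisfies:*

- *$(W,u_t)\in\mathcal U$, $|s_t|\le s_2$ and $\sum ma^2\le C$;*
- *$\psi_t$ is uniformly strongly convex on each $V_i$, and each $V_i$ contains a particle of mass at least $\gamma$;*
- *each particle either stays in the tail and is captured there, or stays in some $V_i$ with $a>0$ and $ma^2\ge\gamma$.*

*Then the system is a stage, and $R\le C/(t-t')$ with a constant depending only on the state and these bounds.*

*Proof.* By (7), $0\le\mathfrak a(u_t,u)\le R/2$. We also have $s_t=R-\int a\psi_t\,d\mu_t\ge R-C\sqrt{\mathcal D}$. Convexity gives $\psi_t(\omega_i)\ge-C\sqrt{\mathcal D}$. Since $\mathcal U$ is small, $\langle u_t,u\rangle\ge\frac34$, so
$$-C\sqrt{\mathcal D}\le\sum_i\alpha_i\psi_t(\omega_i)=\mathfrak a(u_t,u)-s_t\langle u_t,u\rangle\le-\tfrac14R+C\sqrt{\mathcal D}.$$
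Thus $\dot R\le-\gamma R^2$. By (7), $u_t\to u$, the site particles tend to their sites, and their total coefficients converge. By (9), each $a_j$ converges. ∎

**Lemma 8.** *Take a captured test particle of a stage, with initial $|a|\le1$. Give it and its mirror image a sufficiently small mass, and restore the normalization by rescaling the initial weights of the old particles. The result is a stage with the same state. As the mass tends to zero, all trajectories converge uniformly on $[0,\infty)$ to the original ones.*

*Proof.* While the new weight is bounded, Lemma 6 applies. So $\psi_t-\rho$ and $\int_{t_0}\mathcal D$ are small after a large time $t_0$. If the particle was captured in the tail, Lemma 2 keeps it there. Otherwise, let $j$ be an old particle at the same site, and put $\zeta=\omega-\omega_j$. While $a\asymp1$, convexity gives
$$\tfrac d{dt}|\zeta|^2\le-\gamma|\zeta|^2+C\mathcal D,\qquad|\dot a-\dot a_j|\le C(|\zeta|^2+\mathcal D).$$
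So the new particle stays near its original limit, and Lemma 7 applies. ∎

**Lemma 9** (Decay). *In a stage, $\dot Z=o(t^{-2})$ and $|\dot s_t|+\|\dot u_t\|_{C^2}=O(t^{-3/2})$.*

*Proof.* Let $\Phi$ be the sum of $\phi_1^2$ over the tail particles. By Lemma 2, $\Phi=o(t^{-2})$. A tail particle has speed $O(\phi_1)$. By Green's formula, the derivatives of $q$, $c$ and $s_t$ with respect to its position are also $O(\phi_1)$. Differentiating (2), we find that $v=\dot Z$ satisfies
$$\dot v=-Av+o(|v|)+O(\Phi).$$
Here $A$ is a constant matrix. On the tangent space of $\mathcal X$ at the limit, it is the Hessian of $R/2$.

By the constraint, the component of $v$ normal to this tangent space is $o(|v|)+O(\Phi)$. By (9), the component along $\mathcal Z$ is $o(|v|)$. On the remaining subspace, $A$ is positive definite by (10). Gronwall's lemma gives $v=o(t^{-2})$. Finally, $\dot s_t=O(|v|+\Phi)$, and by (4) a tail particle contributes $O(\phi_1^{2-\nu})$ to $\|\dot u_t\|_{C^2}$. ∎

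### 5.2 Asymptotic behavior of test particles

**Lemma 10.** *Suppose $\psi_t\to\rho$ in $C^2$, with $\rho$ smooth. Every test particle satisfies one of the following:*
$$a\to+\infty,\ \limsup\rho(\omega)<0;\qquad a\to-\infty,\ \liminf\rho(\omega)>0;\qquad\rho(\omega)\to0.$$
*Moreover, each of the following happens only for a meagre set of initial points:*

- *(a) $\limsup a\,\Delta\psi_t(\omega)<0$;*
- *(b) $a=o(1/t)$;*
- *(c) $\omega$ approaches a compact set of regular zeros of $\rho$;*
- *(d) $a\to+\infty$ and $\omega$ converges to a nondegenerate saddle of $\rho$.*

*Proof.* Suppose a particle is never trapped as in Lemma 1. At late times, $\rho\ge\delta$ then forces $a>0$. So the particle cannot cross the level $\delta$ upwards. It cannot stay above that level either, because $\dot a\le-\delta/2$ there. The level $-\delta$ is symmetric, and Sard's theorem provides arbitrarily small $\delta$. Hence $\rho(\omega)\to0$.

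The vector field (2) has divergence $-a\Delta\psi_t$. In case (a), volume grows exponentially, while $|a|\le C(1+t)$. In case (b), consider the trajectories with $|a|\le\eta/t$ for $t\ge n$. Their volume shrinks by at most a factor $(t/n)^{C\eta}$, yet they lie in a set of volume $O(1/t)$. Taking $C\eta<1$, both cases are covered by countably many closed null sets.

In case (c), $\dot a\to0$ and $\frac d{dt}\rho(\omega)=-a(|\nabla\rho|^2+o(1))$, which forces $a\to0$. Put $n=\nabla\rho/|\nabla\rho|$. For a solution $\xi=(\delta a,\delta\omega)$ of the linearized equation, set $\xi_\pm=\delta a\mp n\cdot\delta\omega$ and $\xi_0=n^\perp\cdot\delta\omega$. Then
$$\dot\xi_\pm=\pm|\nabla\rho|\,\xi_\pm+o(|\xi|),\qquad\dot\xi_0=o(|\xi|).$$
So the cone $\{|\xi_-|,|\xi_0|\le\xi_+/2\}$ is invariant, and $\delta a$ grows exponentially in it. A segment in the $a$-direction therefore cannot stay forever near $\{a=0,\rho=0\}$. The closed set of trajectories that stay there after a given late time has empty interior.

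Case (d) is the same, using $\dot\xi=-a(\operatorname{diag}(0,\nabla^2\rho)+o(1))\xi$ and a cone around the unstable direction. ∎

**Proposition 3** (Classification). *In a stage, outside a meagre set, every test particle is captured or has one of three types:*

- *type $+$: $a\to+\infty$ and $\limsup\rho(\omega)<0$;*
- *type $-$: $a\to-\infty$, $\liminf\rho(\omega)>0$, and $\omega$ is eventually outside the band;*
- *type $0$: $\operatorname{dist}(\omega,I)\to0$.*

*Proof.* Suppose $a\to-\infty$. By (P4) and Lemma 10(a), the particle generically leaves the band, and by (P2) it cannot return.

It remains to treat $\rho(\omega)\to0$. The limit set of $\omega$ is connected. So $\omega$ approaches $I$, the regular zeros, a site, or $\{y=0\}$. The first case is type $0$, and the second is meagre.

**Step 1: a site.** Let $j$ be a site particle there, and put $\zeta=\omega-\omega_j$. By Lemma 9,
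$$-\dot a+o(t^{-2})\asymp|\zeta|^2,\qquad|\dot\zeta|\le C|a||\zeta|+o(t^{-2}).$$
Thus $a$ has a limit in $[-\infty,\infty)$. A positive limit means capture, and a negative one is meagre by Lemma 10(a). Assume $a\to0$. Then $a\ge-o(1/t)$.

We claim that either $ta\to0$ or $\liminf ta>0$. Otherwise, for each small $\eta$ there are arbitrarily large times $t$ with $ta=\eta$ and $\frac d{dt}(ta)\le0$. At such a time, $|\zeta|\ge\gamma\sqrt\eta/t$. On $[t,Kt]$ we have $|a|\le2\eta/t$, so $|\zeta|\ge\gamma\sqrt\eta/(2t)$ there if $K\eta$ is small. For a large fixed $K$ this gives $a(Kt)\le-\eta/t$, a contradiction.

The case $ta\to0$ is meagre by Lemma 10(b). In the other case, $a>0$ eventually. For two such trajectories, convexity of $\psi_t$ shows that
$$(a_1-a_2)^2-|\omega_1-\omega_2|^2$$
is eventually nondecreasing. Indeed, half its derivative is $a_1\big(\psi_t(\omega_2)-\psi_t(\omega_1)-\nabla\psi_t(\omega_1)\cdot(\omega_2-\omega_1)\big)$ plus the symmetric term. The quantity tends to zero, so it is nonpositive. Hence these trajectories lie, at integer times, on countably many Lipschitz graphs, and they form a meagre set.

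**Step 2: the tail.** By Lemma 2, $a<0$ eventually. If the particle is not captured, it belongs to one of the closed sets
$$\{a\le0,\ y\le y_0,\ a^2\le2Cy\ \text{ for all }t\ge n\}.$$
On such a set, $y\to0$ and $a\to0$. We show that it has empty interior.

In the time variable $d\varsigma=|a|\,dt$, the equations become
$$\frac{d\omega}{d\varsigma}=\nabla\psi_t,\qquad\frac{d(a^2)}{d\varsigma}=2\psi_t,\qquad\frac{dt}{d\varsigma}=\frac1{|a|},$$
and $\int\phi_1\,d\varsigma\le C$. By (4), $|d\phi_0/d\varsigma|\le C\phi_0^{2-2\nu}$. Therefore $a^2\ge\gamma\int_\varsigma^\infty\phi_0\ge\gamma\phi_0^{2\nu}$. With $\nu=\frac19$, this gives $|\dot a|\le C|a|^9$, hence $|a|\ge\gamma t^{-1/8}$.

Suppose the set contains a neighborhood of one trajectory. At a large time $t_0$, vary $a(t_0)^2$ along a short segment, on which these bounds are uniform. Let $E,\zeta,\mathsf t$ be the derivatives of $a^2,\omega,t$ at fixed $\varsigma$. Their initial values are $1,0,0$. While $|E|\le2$,
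$$|\mathsf t|\le\int a^{-2}dt\le Ct^{5/4}.$$
By Lemma 9, $|\partial_t\psi_t|+|\nabla\partial_t\psi_t|\le Ct^{-3/2}\phi_1$. Together with $\nabla^2\psi_t\le C\phi_1$, this yields
$$\frac{d|\zeta|}{d\varsigma}\le C\phi_1(|\zeta|+t_0^{-1/4}),\qquad\Big|\frac{dE}{d\varsigma}\Big|\le C\phi_1(|\zeta|+t_0^{-1/4}).$$
Thus $|E-1|\le Ct_0^{-1/4}\le\frac12$ for all $\varsigma$. The two ends of the segment cannot both have $a\to0$. ∎

## 6. Proof of Theorem 2

### 6.1 The induction step

**Proposition 4.** *Take a stage with a tilted state, $p\in[1,2)$ and $\eta>0$. Let $U$ be an open neighborhood of the initial point of a test particle of type $+$, $0$ or $-$. By changing $W$ by at most $\eta$, and adding at most two particles with initial weight $0$, one obtains a stage with a tilted state such that:*

1. *old trajectories change by at most $\eta$ on $[0,\infty)$;*
2. *$\sum_{\rm new}m\,(1+\sup_t|a|^p)\le\eta$;*
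3. *some nonempty open subset of $U$ contains no test particle of type $+$ (if the given type is $+$), none of type $+$ or $0$ (if it is $0$), or only captured test particles (if it is $-$).*

Both new particles lie on $\Lambda$ and wait at unstable positions until a late time $T$. One of them, the *kicker*, then crosses $z_*$ and produces the pulse of the multiplier. The other, the *driver*, then occupies the new site, which stops the growth of the kicker's weight.

*Proof.* The parameters are chosen in the order $\hat z$, $\Gamma$, $\chi$, $\delta$, $t_0$, $\epsilon$, $T$. The symbol $o(\cdot)$ refers to $T\to\infty$ followed by $\epsilon\to0$.

**Step 1: the profile.** Assume $\frac d{dz}k(z,z)>0$ at $z_*$. In the other case, reverse the orientation of $\Lambda$ throughout. Choose $\hat z>z_*$ so close to $z_*$ that Lemma 5(b) applies, and that $k(\cdot,\hat z)$ and its derivative are positive near $[z_*,\hat z]$. Within this neighborhood, and for large $\Gamma$, we choose points
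$$z_1<z_2<z_3<\hat I<z_4<\hat z<z_5<z_6<z_7$$
and a function $\chi$ with the following properties, where $F=\chi-k(\cdot,\hat z)$.

- **(F1)** $F$ has exactly two zeros in $I$, both simple and interior. One is left of $z_1$ and the other is in $(z_5,z_6)$. We have $F<0$ between them, and $F'(z_7)<0$.
- **(F2)** Between these zeros, $F$ has exactly three critical points, all nondegenerate: a minimum in $(z_1,z_2)$, a maximum at $z_3$, and a minimum in $(z_4,z_5)$.
- **(F3)** $z_4=\hat z-\Gamma^{-3/4}$, $z_6=\hat z+\Gamma^{-1/4}$, and $\|\chi-\Gamma(z-\hat z)^2\|_{C^2[z_4,z_6]}<1$.
- **(F4)** $\chi'(z_1)<-\Gamma$ and $\chi'(z_2)>\Gamma$.

Such a profile exists. Between $\hat I$ and $z_4$, $\chi$ only has to rise to about $\Gamma^{-1/2}$, so it can do so with $F'<0$. To the left of $\hat I$, the only constraint on $F$ is $F>-k(\cdot,\hat z)$, which leaves room for the maximum and a narrow well. The conditions are open, so Lemma 4 applies. From now on, the potential is $\hat W$.

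**Step 2: the new particles.** Choose $\nu\in(0,1)$ with $3\nu(p-1)<2-p$. Let $s_*=(s_1+s_2)/2$, and let $D_\infty$ be the limit of the denominator of (3) in the given stage. Set $t_1=\epsilon^{-1-\nu}$ and $t_2=\epsilon^{-2}t_1$. The masses of the driver and the kicker are
$$m_{\rm d}=\epsilon^{2+3\nu},\qquad m_{\rm k}=\frac{4s_*^2D_\infty}{\epsilon^4F'(z_*)^2F(z_3)^2\,T^2}.$$
For type $0$, we take $m_{\rm k}=0$ instead.

For $j\in\{{\rm d},{\rm k}\}$, put $\kappa_j=m_ja_j^2$. Let $\bar s$ and $\bar D$ be the quotient and the denominator in (3) when the gradient terms of these two particles are omitted. With $\bar\psi=q-\bar sc$, we have $\psi_t=\bar\psi-(s_t-\bar s)c$ and
$$s_t-\bar s=\frac{\sum_j\kappa_j\bar\psi'(z_j)c'(z_j)}{\bar D+\sum_j\kappa_jc'(z_j)^2}.\tag{11}$$

**Step 3: waiting until time $T$.** We claim that the initial positions can be chosen so that
$$z_{\rm d}(T)=z_5,\qquad z_{\rm k}(T)=z_3+\delta,\tag{12}$$
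$$|a_{\rm d}|<C_1t_1,\ \ |a_{\rm k}|<C_1(1+t)\ \text{ on }[0,T],\qquad|z_{\rm k}-z_3|<2\delta\ \text{ on }[t_2,T].\tag{13}$$
Here $C_1=4+4\sup_{t,\omega}|\psi_t|$, computed in the given stage.

Multiply both masses by $\lambda\in[0,1]$. We first show that (12), together with the non-strict form of (13), implies (13). When $\lambda=0$, the same argument needs only (12).

*The old particles.* Lemma 6 applies, and $\kappa_{\rm d}=O(\epsilon^\nu)$. The kicker's contribution to (11) tends to zero as $T\to\infty$ for $t\le t_2$. Afterwards it is at most $|\bar\psi'/c'|(z_{\rm k})$, which is small because $\rho$ vanishes on $I$. So on $[t_0,T]$, $s_t$ is small and $\psi_t$ is close to $\rho$. In particular, $|\psi_t|\le C_1/2$ on $[0,T]$.

Let $h=\|u_t-u_Z\|_{H^1}$, where $Z$ denotes the old site particles. By Lemma 2 and (4), for $t\ge t_1/2$,
$$h\le C\big(t^{-1+\nu/2}+m_{\rm d}t_1+m_{\rm k}T\big)=o(\epsilon).$$
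The equation for $Z$ reads
$$\dot Z=-\tfrac12\nabla\hat{\mathfrak a}(u_Z,u_Z)+\tfrac12s_t\nabla\|u_Z\|^2+O(h).$$
Let $\pi$ be the projection onto $\mathcal X$ along the gradient lines of $\|u_Z\|^2$. Its differential annihilates the term containing $s_t$, and $|Z-\pi Z|=O(h)$. So $\pi Z$ follows the gradient flow on $\mathcal X$ up to an error $O(h)$.

The estimate (10) holds for $\hat{\mathfrak a}-\lambda^\circ$ and $u^\circ$, uniformly in $\epsilon$. Thus $\mathcal L=\hat{\mathfrak a}(u_{\pi Z},u_{\pi Z})-\lambda^\circ$ satisfies
$$\dot{\mathcal L}\le-\gamma\mathcal L+Ch^2.\tag{14}$$
On $[t_1,T]$, we conclude that $\mathcal L=o(\epsilon^2)$, $\bar s=o(\epsilon)$, $\bar D=D_\infty+o(1)$, and
$$\bar\psi=\epsilon(F+o(1))\quad\text{in }C^2(I).\tag{15}$$
By (11), at every such time at which $z_{\rm d}\in I$,
$$\psi_t=\epsilon\big(F+O(\delta)+o(1)\big)\ \text{ in }C^2(I),\qquad \psi_t'(z_{\rm k})=\frac{\epsilon\bar D\,(F'(z_{\rm k})+o(1))}{\bar D+\sum_j\kappa_jc'(z_j)^2}.\tag{16}$$

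*The driver.* By (16), the sets $\{a\ge0,\ z_4\le z<z_5\}$ and $\{a\le0,\ z_6\le z\le z_7\}$ are forward invariant for the driver. By (12), it avoids both. Entering $[z_4,z_7]$ from outside would place it in one of them. So it lies in $[z_4,z_7]$ throughout $[t_1,T]$, and (16) holds on this whole interval.

Moreover, $|a_{\rm d}|$ can grow only while $z_{\rm d}\in[z_5,z_6]$. There $|\frac d{dt}a_{\rm d}^2|\le C|\dot z_{\rm d}|$, and the motion is monotone as long as $a_{\rm d}$ keeps its sign. Hence $a_{\rm d}^2\le a_{\rm d}(t_1)^2+C<C_1^2t_1^2$.

*The kicker.* On $[t_1,T]$, the set $\{a\le0,\ z_1\le z\le z_5\}$ is backward invariant, and $|a|$ grows backwards in it at rate at least $\gamma\epsilon$. Since $|a_{\rm k}(t_1)|\le C_1t_1$, the kicker is not in this set for $t\ge t_2$. So it has $a_{\rm k}>0$ whenever it is near $z_3$. By (16), it cannot enter $[z_3-\delta,z_3+\delta]$ from outside, and by (12) it lies there throughout $[t_2,T]$. This proves (13), and also
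$$a_{\rm k}(T)=\epsilon|F(z_3)|\,T\,\big(1+O(\delta)+o(1)\big).\tag{17}$$

*Existence.* Condition (13) defines an open set of parameters $(\lambda,z_{\rm d}(0),z_{\rm k}(0))$ in $[0,1]\times[-2,2]^2$. We have shown that (12) has no solution on its relative boundary, and that it contains all solutions with $\lambda=0$. Points with $|z|=2$ do not move. At $\lambda=0$, the time-$T$ map is a product of two maps fixing $\pm2$, so it has degree one. Homotopy invariance of the Brouwer degree [3] gives a solution with $\lambda=1$.

**Step 4: the energy at time $T$.** Along a sequence $T\to\infty$, the initial positions converge. The flows then converge on bounded intervals to a *limit flow*, in which the kicker has no mass. We restrict $T$ to this sequence.

In the limit flow, all massive particles are bounded, and $z_{\rm d}\in[z_4,z_7]$ for $t\ge t_1$. The dissipation is integrable and Lipschitz, so it tends to zero. Hence $\psi_t(z_{\rm d})\to0$. Since the zero of $F$ is simple, $a_{\rm d}\to0$. By (14), $u_t\to u^\circ$ and $R\to\lambda^\circ$. Since $\psi_t\to0$ at the site particles, also $\psi_t\to\rho^\circ$.

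For large $T$, the driver is therefore near the zero of $F$ at a time when $R$ is arbitrarily close to $\lambda^\circ$. On its way from there to $z_5$, it dissipates at least $2m_{\rm d}\int|\psi_t||\dot z_{\rm d}|\,dt\ge\gamma m_{\rm d}\epsilon$. So $R(T)\le\lambda^\circ-\gamma m_{\rm d}\epsilon$.

Apply (7) to $\hat{\mathfrak a}-\lambda^\circ$ and $u^\circ$. The old particles satisfy $a\rho^\circ\ge0$. For large $T$ we obtain
$$a_{\rm d}\,\rho^\circ(z_{\rm d})\le-\gamma\epsilon\qquad(t\ge T),\tag{18}$$
as long as Lemma 6 applies and $a_{\rm k}=O(T)$. In particular, $a_{\rm d}$ is positive at time $T$ and stays bounded away from zero.

**Step 5: the pulse.** We have $F'<0$ on $[z_3+\delta,z_4]$. By (16) and (17), the kicker moves to the right with speed between $\gamma(\epsilon)T$ and $C\epsilon^2T$. It reaches $z_4$ at a time $T'=T+O_\epsilon(1/T)$. Meanwhile the other particles, and $u_t$, change by $O_\epsilon(1/T)$. So (15) and the second formula in (16) remain valid on $[T,T']$.

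Put $\mathsf x=\sqrt{\kappa_{\rm k}/\bar D}\;c'(z_{\rm k})$. By (11), (17) and the choice of $m_{\rm k}$,
$$s_t=-s_*\big(1+O(\delta)\big)\,\frac{F'(z_{\rm k})}{F'(z_*)}\,\frac{2\mathsf x}{1+\mathsf x^2}+o(1).$$
The function $c'$ has a simple zero at $z_*+o(1)$, and $\sqrt{\kappa_{\rm k}}\asymp1/\epsilon$. For small $\delta$, it follows that $|s_t|<s_2$ on $[T,T']$. Moreover, $s_t>s_1$ while $\mathsf x$ is near $-1$, which corresponds to a $z$-interval of length at least $\gamma\epsilon$. Therefore
$$s_t>s_1\quad\text{on a time interval of length at least }\frac{\gamma}{\epsilon T},\tag{19}$$
with $\gamma$ independent of $\epsilon$ and $T$.

**Step 6: convergence to the new state.** For $t\ge T'$, argue as long as three conditions hold: both new particles lie in $V=[z_4,z_6]$, Lemma 6 applies, and $a_{\rm k}$ is within a factor $2$ of $a_{\rm k}(T)$. If $m_{\rm k}=0$, we ignore the kicker.

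All particles then satisfy $a\hat\rho\ge0$, and $R\le\lambda^\circ$. By (7) for the new state, $\|u_t-\hat u\|_{H^1}$ and the distances of the old site particles to their sites are $O(\epsilon)$. Hence
$$|\bar s|+\|\bar\psi-\epsilon\chi\|_{C^2(I)}\le C_0\epsilon,\tag{20}$$
where $C_0$ does not depend on $\chi$. Apply to $u_t-\hat u$ a functional that annihilates the old site features and equals $1$ on $\varphi_{\hat z}$. This gives $\sum_{\rm new}ma\le C\epsilon$, so Lemma 6 continues to apply.

On $V$ we have $c'\le-\gamma$, with $\gamma$ independent of $\Gamma$. By (F3) and (20), for large $\Gamma$ the ratio $g=\bar\psi'/c'$ decreases on $V$ from $g(z_4)>0$ to $g(z_6)<0$, and $|g|\le C\Gamma^{3/4}\epsilon$. By (11), $s_t-\bar s$ is a combination of the $g(z_j)$ with nonnegative weights of sum less than one. It therefore lies strictly between $g(z_6)$ and $g(z_4)$. Using also (F4), we get
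$$\psi_t'(z_4)<0<\psi_t'(z_6),\qquad\psi_t''\ge\Gamma\epsilon\ \text{ on }V,\qquad\psi_t'(z_1)<0<\psi_t'(z_2).\tag{21}$$
These inequalities have margins independent of $t$ and $T$. So the new particles remain in $V$. By (9), $a_{\rm k}=a_{\rm k}(T)+O_\epsilon(1)$. The three conditions thus hold for all time.

By Lemma 7, the system is a stage for $(\hat W,\hat u)$, and
$$R\le C_\epsilon/(t-T'),\tag{22}$$
with $C_\epsilon$ independent of $T$. Lemma 6 gives conclusion 1. Conclusion 2 follows from
$$m_{\rm d}\sup|a_{\rm d}|^p\le C\epsilon^{2+3\nu-p(1+3\nu)},\qquad m_{\rm k}\sup|a_{\rm k}|^p\le C_\epsilon T^{p-2},$$
because the first exponent is positive and the second is negative.

**Step 7: test particles of type $\pm$.** For $t\ge t_0$ outside $[T,T']$, $\psi_t$ is as close to $\rho$ as we wish. By Lemma 1, the given test particle and its neighbors stay trapped until time $T$. They then have $|a|\ge\gamma T$ and lie outside the band with $y\ge\gamma$. These constants do not depend on $\epsilon$.

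During the interval (19), (P3) shows that $b$ moves monotonically at speed at least $\gamma T$ in the region $\{|z|\ge z_0,\ y\ge\gamma\}$. It moves inwards if $a>0$ and outwards if $a<0$. For small $\epsilon$, the interval is long enough to cross this region.

If $a<0$, the particle cannot enter the band, by (P2). So it reaches the tail with $|a|$ large, and Lemma 2 shows that it is captured.

If $a>0$, then $y$ stays bounded below by Lemma 2. So the particle enters the band and is still there at time $T'$. It can leave later only with $a\le0$, at a point where $\rho\ge\gamma$, and Lemma 1 then traps it with $a\to-\infty$. Since $\hat\rho\ge0$ in the band, it is not of type $+$.

**Step 8: test particles of type $0$.** Now $m_{\rm k}=0$, so we skip Step 5 and take $T'=T$. Let $N$ be the component of $\{\rho<\delta_0\}$ that contains $I$, for a small regular value $\delta_0$ chosen before $t_0$. By (P4) and symmetry, $\vartheta\,\partial_\vartheta\psi_t\ge\gamma\vartheta^2$ on $\overline N$ for $t\ge t_0$. By (F1), all zeros of $\rho^\circ$ in $\overline N$ are regular.

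The given test particle and its neighbors lie in $N$ at time $t_0$. Choose one of them outside the meagre sets of Lemma 10 for the limit flow of Step 4.

Suppose it leaves $\overline N$ in the limit flow. Then, for large $T$, it and its neighbors are trapped in $\{a\le0,\rho\ge\delta_0\}$, and we are done.

Otherwise, Lemma 10(a), (c) and (P4) give $a\to+\infty$ and $\limsup\rho^\circ(\omega)<0$. Then $\vartheta\to0$, and $\omega$ converges to one of the three critical points described in (F2). Lemma 10(d) excludes the middle one. So, at some fixed time and for all large $T$, an open set of test particles has $a>0$, has $\vartheta$ as small as we wish, and lies over $(z_1,z_2)$ or $(z_4,z_5)$.

By (16), these particles satisfy $a(T)\ge\gamma\epsilon T$. By (21), they remain over $[z_1,z_2]\cup V$ as long as $a\ge0$. If $a$ never vanishes, they are not of type $+$ or $0$.

If $a$ vanishes, this first happens at a time $t'\ge(1+\gamma\epsilon)T$. By (22), $\psi_t$ is arbitrarily close to $\hat\rho$ for $t\ge t'$ when $T$ is large. To approach $\hat I$ or to leave the band, the particle must meet $\{\hat\rho\ge\delta'\}$, for a small regular value $\delta'$ independent of $T$. At the first such time $t\ge t'$, it has $a\le0$, so Lemma 1 traps it. Again it is not of type $+$ or $0$. ∎

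### 6.2 Passage to the limit

Proposition 2 and Lemmas 4 and 5 provide a tilted state. Place one particle on each site, with total mass $\frac12$ and weights representing $u$. This system is stationary, so it is a stage.

Let $(U_n)$ be a countable base of nonempty open subsets of $(-1,1)\times\{y>0\}$, without identifying $\omega$ and $-\omega$. We treat the sets $U_n$ in turn. By Proposition 3 and at most three applications of Proposition 4, we reach a stage in which some point of $U_n$ is captured. Lemma 8 then gives this point a positive mass.

Number all these modifications consecutively. In the $l$-th one, use the exponent $p_l=2-1/l$ and a tolerance at most $2^{-l-2}$. Take the tolerances small enough that all states remain in a closed ball inside $\mathcal U$. Then the potentials converge in $L^\infty$ to some $W$. Each particle's trajectory converges uniformly on $[0,\infty)$ to a curve $(a_j,\omega_j)$. As a uniform limit of convergent curves, this curve has a limit as $t\to\infty$. Moreover,
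$$\sum_jm_j\le\tfrac34,\qquad\sum_jm_j\sup_t|a_j(t)|^p<\infty\quad\text{for every }1\le p<2.\tag{23}$$

Spread the remaining mass with full support on $\{0\}\times(B\cap\{y\le0\})$, where it has no effect. Call the resulting curve of probability measures $\mu_t$. Its initial support is compact and meets every $U_n$, so Hypothesis 1 holds. On bounded time intervals, the supports of all the finite systems are uniformly bounded, by Section 2.3. We can therefore pass to the limit in (2) and (3), and $\mu_t$ is the flow for the potential $W$.

The $\omega_j$ stay in a bounded set. So (23) and dominated convergence give convergence of $\mu_t$ in $W_p$ for all $p<2$, and of $u_t$ in every $C^k$. The limit $u_\infty$ is also the limit of the functions $u$ of the successive states. Hence $\mathfrak a(u_\infty,u_\infty)=0$ and $(W,u_\infty)\in\mathcal U$.

By (P1), $\partial_nu_\infty<0$, so $u_\infty$ is not a Neumann eigenfunction. In particular, it does not minimize the energy, so $\lambda_1<0$. The coercivity in (P1) gives $\lambda_2>0$. This proves Theorem 2. ∎

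## 7. Conclusion and perspectives

Under the support hypothesis of [5], convergence in $W_2$ identifies the limit as an eigenfunction, while convergence in every $W_p$ with $p<2$ does not. The reason is that the multiplier (3) depends on second moments of the output weights. By Proposition 1, convergence of the multiplier is enough to restore the conclusion.

The example is limited to $d=2$ and large $\tau$. Its potential is only known to be bounded, and its initial measure is carefully tuned. We do not know whether the same behavior occurs for analytic potentials or for initial measures with a smooth density.

## References

1. D. V. Anosov and A. B. Katok. New examples in smooth ergodic theory. Ergodic diffeomorphisms. *Trans. Moscow Math. Soc.* 23, 1970.
2. L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *Advances in Neural Information Processing Systems* 31, 2018.
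3. K. Deimling. *Nonlinear Functional Analysis*. Springer, 1985.
4. M. Dus and V. Ehrlacher. Numerical solution of Poisson partial differential equation in high dimension using two-layer neural networks. arXiv preprint, 2023.
5. M. Dus and V. Ehrlacher. Two-layer neural networks for Schrödinger eigenvalue problems. arXiv:2409.01640.
6. S. Helgason. *The Radon Transform*, 2nd edition. Birkhäuser, 1999.
7. L. Hörmander. *The Analysis of Linear Partial Differential Operators I*, 2nd edition. Springer, 1990.
8. J. Lu and Y. Lu. A priori generalization error analysis of two-layer neural networks for solving high dimensional Schrödinger eigenvalue problems. arXiv:2105.01228.
9. R. Petit, C. Poon and G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.
10. S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530.
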